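# Personalized Federated Reinforcement Learning with Dimension-Free Communication: Near-Optimal Bit Complexity at the Variance-Reduced Trajectory Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ agents with different Markov decision processes that jointly learn a MAML policy initialization in $\mathbb R^d$. Beikmohammadi, Khirirat and Magnússon find a point with $\mathbb E\|\nabla F\|^2\le\varepsilon$ for the personalized objective $F$ in $O(\varepsilon^{-3/2})$ rounds. Each of their agents samples $O(\varepsilon^{-5/2})$ trajectories and exchanges $O(d\varepsilon^{-3/2})$ real numbers. Under the same assumptions on rewards and policies, and with a shared random seed, we improve all three costs with one algorithm. It takes $O(\varepsilon^{-1})$ rounds, and in expectation each agent samples $\tilde O(\varepsilon^{-3/2}/n)$ trajectories and exchanges $\tilde O(\min\{\sqrt d\,\varepsilon^{-1},\varepsilon^{-2}\})$ bits. The speedup is linear for every $n$, and the communication is bounded independently of $d$. The main tool is a recursive gradient estimator that integrates curvature along a Gaussian rotation, which keeps its variance small although the sketched steps are very long. For $d\ge\varepsilon^{-2}$ we prove that every protocol needs $\Omega(\varepsilon^{-2})$ bits per agent. If the output must also nearly preserve the initial objective value, the optimal cost in this range becomes $\tilde\Theta(\sqrt d/\varepsilon)$.

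**Keywords:** federated reinforcement learning; personalization; MAML; variance reduction; sketching; communication complexity

## 1 Introduction

Robots in different warehouses, or controllers at different junctions, face related but unequal decision problems. Federated reinforcement learning (FRL) lets them pool what they learn while their trajectories stay local. When no single policy suits everyone, model-agnostic meta-learning (MAML) [2] offers a better target: a common initialization that each agent improves with one policy-gradient step of its own.

Beikmohammadi, Khirirat and Magnússon [1] analyze this problem. Their method, Per-FedAvg-PG, reaches an $\varepsilon$-stationary point in $O(\varepsilon^{-3/2})$ rounds with $O(\varepsilon^{-5/2})$ trajectories per agent [1, Theorem 1 and Corollary 1]. Every message has $d$ real entries.

**The gap.** At that operating point [1] claims no linear speedup, and it leaves $O(\varepsilon^{-2})$ trajectories as future work. Its communication also grows linearly with the size of the policy. Variance reduction is the usual remedy for the first cost, and random sketching for the second. We ask whether both can be had together, and how few bits suffice.

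**Three obstacles.**

*(i) Sketch noise is charged to the trace of the Hessian.* The assumptions of [1] bound only the Frobenius norm, so the trace can be of order $\sqrt d$. We ascend a Gaussian smoothing of the objective and deduct the variance of each sketch from the smoothing variance. The trace term then cancels.

*(ii) Sketch noise defeats the usual variance reduction.* A step reconstructed from $m$ projections is about $\sqrt{d/m}$ times longer than the step it encodes. The usual bound for a gradient difference then requires a batch $d/m$ times larger. We join consecutive smoothing distributions by a circular arc. On this arc the high-dimensional part of the velocity is independent of the position, and the factor $d/m$ disappears.

*(iii) Averaging over agents does not reduce the inner-loop bias.* We use a multilevel estimator whose expected cost is logarithmic in the inverse bias.

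**Contributions.** We propose Per-FedSketch-PG (Section 3) and prove the round, trajectory and bit bounds of Table 1 simultaneously (Theorem 1, Corollary 1). No similarity between the MDPs is assumed. We then prove two lower bounds against arbitrary protocols (Theorem 2). The first shows that the dimension-free bit count is optimal up to a logarithm. The second shows that a factor $\sqrt d$ is unavoidable if the initial objective value must be nearly preserved, and our algorithm matches this bound too.

**Table 1.** Orders of the per-agent costs of reaching $\mathbb E\|\nabla F\|^2\le\varepsilon$, without logarithmic factors.

| | rounds | samples | communication |
|---|---|---|---|
| Per-FedAvg-PG [1] | $\varepsilon^{-3/2}$ | $\varepsilon^{-5/2}$ | $d\varepsilon^{-3/2}$ reals |
| Acc-FCSG-M [5] (nested objectives, not RL) | $\varepsilon^{-1}$ | $\varepsilon^{-5/2}/n$ | $d\varepsilon^{-1}$ reals |
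| **This paper, Corollary 1(a)** | $\varepsilon^{-1}$ | $\varepsilon^{-3/2}/n$ | $\min\{\sqrt d\,\varepsilon^{-1},\varepsilon^{-2}\}$ bits |
| **Lower bound for $d\ge\varepsilon^{-2}$** | – | – | $\varepsilon^{-2}$ bits |

**Related work.**

**Personalized FL and meta-RL.** The objective comes from Per-FedAvg [3]. A centralized version with sampled adaptation is analyzed in [4].

**Nested objectives.** Federated conditional stochastic optimization is treated in [5]. In oracle models for compositional problems, $\varepsilon^{-3/2}$ samples are attainable centrally [6] and in federated form [7]. That exponent is therefore not new in itself. Our contribution is to obtain it for the present RL objective, with linear speedup, from messages of dimension-free length. Randomized multilevel debiasing is taken from [8, 9].

**Variance-reduced policy gradient.** Estimating a gradient difference by a Hessian at a random point of a segment is the idea of Hessian-aided policy gradient [10]. Our restart coin is that of PAGE [11]. Mixture importance weights [12] are used for policy gradient in [13], which obtains $O(\varepsilon^{-3/2})$ trajectories for one agent without adaptation.

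**Sketching.** We use the shared Gaussian sketch of CORE [14]. The dimension-free guarantees in [14, 15, 16] rest on a bounded trace norm or effective rank of the Hessian. Under a Frobenius bound, those quantities can still be of order $\sqrt d$. A sketched natural policy gradient for FRL appears in [17]. Bit lower bounds for distributed convex minimization are proved in [18, 19].

**Gaussian tools.** Optimization with a changing smoothing radius is known as Gaussian homotopy [20]. The rotation used for obstacle (ii) comes from the Maurey–Pisier proof of Gaussian concentration [21].

## 2 Problem setup

*Proofs are collected in Appendix A.*

### 2.1 Per-agent MDPs and policy gradients

Agent $i\in[n]$ has a finite MDP with reward $r_i$, horizon $H\ge0$ and discount $\gamma\in[0,1)$. The policy class $\pi(a|s;\theta)$, $\theta\in\mathbb R^d$, is common to all agents. Let $q_i(\xi;\theta)$ be the law of a trajectory $\xi=(s_0,a_0,\dots,s_H,a_H)$. Put $R_i^j(\xi)=\sum_{j'=j}^H\gamma^{j'}r_i(s_{j'},a_{j'})$ and $J_i(\theta)=\mathbb E R_i^0(\xi)$. Define the following functions of $(\xi;\theta)$:
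$$
z_i=\sum_{j=0}^H\nabla\log\pi(a_j|s_j;\theta),\qquad
g_i=\sum_{j=0}^HR_i^j\,\nabla\log\pi(a_j|s_j;\theta),\qquad
u_i=g_iz_i^\top+\nabla g_i .
$$
The policy gradient theorem gives $\nabla J_i=\mathbb E g_i$ under $q_i(\cdot;\theta)$. Differentiating this finite sum gives $\nabla^2J_i=\mathbb Eu_i$.

### 2.2 Assumptions

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The two assumptions are those of [1], including the choice of norms.

**Assumption 1 (Bounded rewards).** $|r_i(s,a)|\le R_{\max}$ for all $i,s,a$.

**Assumption 2 (Policy regularity).** Each $\pi(a|s;\cdot)$ is positive and twice continuously differentiable. Uniformly in $(s,a,\theta)$:

- (a) $\|\nabla\log\pi\|\le G$;
- (b) $\|\nabla^2\log\pi\|_F\le M$;
- (c) $\nabla^2\log\pi$ is $\Lambda$-Lipschitz in $\theta$ for the Frobenius norm.

Call $\theta$ *regular* if every $\nabla^2\log\pi(a|s;\cdot)$ is differentiable at $\theta$. By (c) and Rademacher's theorem, almost every point is regular.

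Let $(G_J,\bar M,\bar\Lambda)=\frac{R_{\max}}{(1-\gamma)^2}(G,M,\Lambda)$, and set
$$
\bar R=\frac{R_{\max}}{1-\gamma},\qquad \bar G=(H+1)G,\qquad L_J=\bar GG_J+\bar M,
$$
$$
\rho_u=\bar G\bar M+(H+1)MG_J+\bar\Lambda,\qquad \rho_J=\bar GL_J+\rho_u .
$$
Asymptotic notation may hide these constants and the adaptation step size $\alpha$. It never hides $d$, $n$, or the numbers of states and actions. A tilde hides powers of $\log(1/\varepsilon)$.

### 2.3 Regularity of the per-agent objectives

To compare two parameters $x,x'$, run one of the two policies, chosen by a fair coin, and let $\xi$ be the trajectory. For $\varphi\in\{g_i,u_i\}$ put
$$
\Delta_\varphi(x,x')=2\,\frac{q_i(\xi;x)\varphi(\xi;x)-q_i(\xi;x')\varphi(\xi;x')}{q_i(\xi;x)+q_i(\xi;x')} .
$$
The unknown initial and transition probabilities cancel in this ratio.

**Lemma 1 (Per-trajectory bounds).** We have $|J_i|\le\bar R$, $\|z_i\|\le\bar G$, $\|g_i\|\le G_J$ and $\|u_i\|_F\le L_J$. The map $u_i(\xi;\cdot)$ is $\rho_u$-Lipschitz for the Frobenius norm. The variables $\Delta_{g_i}$ and $\Delta_{u_i}$ are unbiased for $\nabla J_i(x)-\nabla J_i(x')$ and $\nabla^2J_i(x)-\nabla^2J_i(x')$, and
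$$
\|\Delta_{g_i}\|\le L_J\|x-x'\|,\qquad \|\Delta_{u_i}\|_F\le\rho_J\|x-x'\| .
$$
In particular, $\nabla J_i$ is $L_J$-Lipschitz and $\nabla^2J_i$ is $\rho_J$-Lipschitz for the Frobenius norm.

## 3 Objective and algorithm

### 3.1 The meta-objective and its smoothing

Fix any $\alpha>0$ and write $\theta_i^+=\theta+\alpha\nabla J_i(\theta)$. The objective of [1] is
$$
F(\theta)=\frac1n\sum_{i=1}^nF_i(\theta),\qquad F_i(\theta)=J_i(\theta_i^+).
$$

**Definition 1 ($\varepsilon$-FOSP).** A random point $\hat\theta$ is an $\varepsilon$-FOSP if $\mathbb E\|\nabla F(\hat\theta)\|^2\le\varepsilon$.

We use the abbreviations
$$
A_i=I+\alpha\nabla^2J_i(\theta),\qquad b_i=\nabla J_i(\theta_i^+),\qquad B_i=\nabla^2J_i(\theta_i^+),
$$
$$
\kappa=1+\alpha L_J,\qquad L=\kappa^2L_J+\alpha\rho_JG_J .
$$
The constant $L$ is called $L_F$ in [1]. The symbol $\partial_w$ denotes the derivative along a fixed vector $w$. The letters $Z,W,W'$ denote independent $N(0,I_d)$ vectors. The smoothed objectives are
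$$
U_i(t,\theta)=\mathbb EF_i(\theta+\sqrt tZ),\qquad U=\frac1n\sum_iU_i .
$$

**Lemma 2 (Regularity of the meta-objective).**

(i) $|F_i|\le\bar R$, and $\nabla F_i=A_ib_i$ is $L$-Lipschitz. The same two bounds hold for $U(t,\cdot)$.

(ii) At regular points, $\nabla^2F_i=A_iB_iA_i+\alpha\,\partial_{b_i}\nabla^2J_i$ and $\|\nabla^2F_i\|_F\le L$.

(iii) $|U(t',\theta)-U(t,\theta)|\le\min\{2\bar R,\ \tfrac12\sqrt d\,L\,|t'-t|\}$.

(iv) $\mathbb E\|\nabla F(\theta+\sqrt tZ)\|^2\le\|\nabla U(t,\theta)\|^2+tL^2$.

Part (iv) turns stationarity of $U$ into stationarity of $F$ itself. It contains no factor of $d$, although the perturbation has length about $\sqrt{td}$.

### 3.2 Stochastic meta-gradient and meta-Hessian estimators

Fix an integer $\ell\ge1$. One *call* by agent $i$ at $\theta$ proceeds as follows.

Draw independent trajectories $\xi_0,\xi_1,\xi_2$ from $q_i(\cdot;\theta)$, and draw a level $l\ge1$ with probability $2^{-l}$. If $l\le\ell$, draw $2^{l-1}$ further trajectories at $\theta$. Let $\tilde\theta_0=\theta$. For $1\le j\le l$, let $\tilde\theta_j$ be $\theta$ plus $\alpha$ times the mean of $g_i$ over the first $2^{j-1}$ of these trajectories. Using one more trajectory for the differences, set
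$$
\hat b=g_i(\xi_0;\theta)+\mathbf 1_{l\le\ell}\,2^l\Delta_{g_i}(\tilde\theta_l,\tilde\theta_{l-1}),\qquad
\hat B=u_i(\xi_0;\theta)+\mathbf 1_{l\le\ell}\,2^l\Delta_{u_i}(\tilde\theta_l,\tilde\theta_{l-1}).
$$
With $\hat A_j=I+\alpha u_i(\xi_j;\theta)$, define
$$
\widehat{\nabla F}_i(\theta)=\hat A_1\hat b,\qquad
\widehat{\nabla^2F}_i(\theta)=\hat A_1\hat B\hat A_2+\alpha\big(\langle z_i,\hat b\rangle u_i+\partial_{\hat b}u_i\big)(\xi_1;\theta). \tag{1}
$$
The second estimator is used only at regular points, and only through its product with a vector.

**Lemma 3 (Estimator properties).** Let $C_1=2\kappa^2G_J$ and $C_2=2\kappa^2(L_J+2\alpha\rho_JG_J)$. A call uses at most $\ell/2+4$ trajectories in expectation, and
$$
\mathbb E\|\widehat{\nabla F}_i\|^2\le\ell C_1^2,\qquad \|\mathbb E\widehat{\nabla F}_i-\nabla F_i\|^2\le2^{-\ell}C_1^2,
$$
$$
\mathbb E\|\widehat{\nabla^2F}_i\|_F^2\le\ell C_2^2,\qquad \|\mathbb E\widehat{\nabla^2F}_i-\nabla^2F_i\|_F^2\le2^{-\ell}C_2^2 .
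$$

We use Poisson batch sizes, so that the work divides evenly even when there are more agents than calls. For a random vector $X$, let
$$
\mathrm{Avg}(X;N)=\frac n{\ell N}\sum_{j=1}^{P}X_j,\qquad P\sim\mathrm{Poisson}(\ell N/n),
$$
where the $X_j$ are fresh independent copies of $X$. This has mean $\mathbb EX$, and its expected norm is at most $\mathbb E\|X\|$. For independent agents, the compound Poisson variance formula gives
$$
\mathbb E\Big\|\frac1n\sum_i\big(\mathrm{Avg}(X_i;N)-\mathbb EX_i\big)\Big\|^2=\frac1{\ell N}\cdot\frac1n\sum_i\mathbb E\|X_i\|^2. \tag{2}
$$

### 3.3 The algorithm

Let $0<\varepsilon\le\bar RL$ and $Q=\bar RL/\varepsilon$. There are three free parameters:

- an integer sketch size $m\ge4\min\{\sqrt d,Q\}$;
- a restart probability $p\in[Q^{-1/2},1]$;
- a tolerance $\eta\in(0,1]$.

The other parameters are
$$
\beta=\frac1{8L},\qquad K=\lceil128Q\rceil,\qquad T=\frac{2\bar R}{L\max\{m,4Q\}},\qquad \lambda^2=\frac{\eta\varepsilon}8,
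$$
$$
N_1=\frac{64C_1^2}{\eta\varepsilon},\qquad N_2=\frac{3C_2^2}{\eta pL^2},\qquad \ell=\Big\lceil\log_2\Big(N_1+\frac{8QN_2}p\Big)\Big\rceil. \tag{3}
$$
Note that $T\le\varepsilon/(2L^2)$. Call the sketch *wide* if $m\ge4Q$ and *narrow* otherwise. A wide sketch has $mLT=2\bar R$, and a narrow one has $d\le m^2$.

**Quantization.** Messages use subtractive dithering [22]. To send $x\in\mathbb R^m$, draw a shared uniform $\upsilon\in[0,1)^m$ and transmit the integer vector $j=\mathrm{round}(x/\lambda+\upsilon)$. The receiver decodes $\lambda(j-\upsilon)$. For every $x$, the error is uniform on $[-\lambda/2,\lambda/2]^m$. An integer $a$ is written with a prefix code of length $O(\log(2+|a|))$.

**Algorithm 1 (Per-FedSketch-PG).** All parties hold $\theta^0$ and $t_0=T$. For $k=0,\dots,K-1$:

1. **Track.** Round $0$ is a *restart*. A later round is a restart if a fresh shared coin of bias $p$ shows heads. It is also a restart if the sketch is wide and the previous round ended in a refill (step 4).
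   - At a restart, agent $i$ sets $v_i^k=\mathrm{Avg}\big(\widehat{\nabla F}_i(\theta^k+\sqrt{t_k}W);N_1\big)$.
   - Otherwise it sets $v_i^k=v_i^{k-1}+\mathrm{Avg}(X_i^{k-1};N)$, with $X_i^{k-1}$ from (5) below. Here $N=mN_2$ after a refill and $N=N_2$ otherwise.
2. **Exchange.** A fresh matrix $S_k\in\mathbb R^{d\times m}$ of independent $N(0,1)$ entries is drawn from the shared randomness. Agent $i$ sends $S_k^\top v_i^k$, quantized. The server averages the decoded messages and broadcasts the average, quantized again. Let $y^k$ be the decoded broadcast.
3. **Move.** Everyone computes $\delta^k=\frac\beta mS_ky^k$, $\ \theta^{k+1}=\theta^k+\delta^k$ and $h_k=\frac{\beta^2}{m^2}\|y^k\|^2$.
4. **Update the smoothing.** If $h_k<t_k$, set $t_{k+1}=t_k-h_k$. Otherwise *refill*: set $t_{k+1}=T$.

The output is $\hat\theta=\theta^{\hat k}+\sqrt{t_{\hat k}}Z$, where $\hat k$ is uniform on $\{0,\dots,K-1\}$. Both $\hat k$ and $Z$ come from the shared randomness, so every party knows $\hat\theta$.

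**The increments.** The step from round $k$ to round $k+1$ is associated with a random path $(x_\phi)_{\phi\in[0,1]}$:
$$
x_\phi=\begin{cases}
\theta^k+\sqrt{t_{k+1}}\,W+\sin(\tfrac\pi2\phi)\,\delta^k+\cos(\tfrac\pi2\phi)\sqrt{h_k}\,W' & \text{without a refill (the arc)},\\[2pt]
\theta^k+\phi\,\delta^k+\big((1-\phi)\sqrt{t_k}+\phi\sqrt T\big)W & \text{at a refill (the chord)}.
\end{cases}\tag{4}
$$
With $\phi$ uniform and $\dot x_\phi=dx_\phi/d\phi$, the increment is
$$
X_i^k=\widehat{\nabla^2F}_i(x_\phi)\,\dot x_\phi. \tag{5}
$$
Every copy inside $\mathrm{Avg}$ uses its own $\phi$, $W$, $W'$ and trajectories.

## 4 Convergence analysis

Write
$$
v^k=\frac1n\sum_iv_i^k,\qquad \Phi_k=U(t_k,\theta^k),\qquad \nabla_k=\nabla U(t_k,\theta^k),\qquad e_k=v^k-\nabla_k .
$$
Let $\mathcal F_k$ be generated by all randomness used up to the end of step 1 of round $k$.

The amount refilled in round $k$ is $\chi_k=t_{k+1}-t_k+h_k$. It is zero without a refill and at least $T$ at a refill. Since $0<t_k\le T=t_0$, telescoping gives
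$$
\sum_{k<k'}\chi_k\le\sum_{k<k'}h_k\qquad\text{for every }k'\le K. \tag{6}
$$

### 4.1 The sketched step

Choose an $\mathcal F_k$-measurable unit vector $w_k$ with $v^k=\|v^k\|w_k$, and let $\Pi_k=I-w_kw_k^\top$.

**Lemma 4 (Law of a step).** There are a $\sigma$-algebra $\mathcal G_k\supseteq\mathcal F_k$ and a scalar $\zeta_k$ such that $\zeta_k$ and $h_k$ are $\mathcal G_k$-measurable and
$$
\delta^k\mid\mathcal G_k\ \sim\ N(\zeta_kw_k,\ h_k\Pi_k).
$$
With $D_k=\zeta_k^2+h_k$,
$$
\mathbb E[\zeta_kw_k|\mathcal F_k]=\beta v^k,\qquad
\mathbb E[h_k|\mathcal F_k]\le\frac{\beta^2}m(\|v^k\|^2+\lambda^2),\qquad
\mathbb E[D_k|\mathcal F_k]\le2\beta^2(\|v^k\|^2+\lambda^2).
$$

### 4.2 Tracking error

Put $E_k=4D_k$ for an arc and $E_k=\zeta_k^2+d\chi_k$ for a chord.

**Lemma 5 (Curvature along the path).** Condition on the history through step 4 of round $k$. Then $x_\phi$ is almost surely regular, and $\nabla^2F_i(x_\phi)\dot x_\phi$ has mean
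$$
\nabla U_i(t_{k+1},\theta^{k+1})-\nabla U_i(t_k,\theta^k).
$$
Moreover, let $\mathsf M(x)$ be a matrix generated from $x$ and fresh randomness, with $\mathbb E\|\mathsf M(x)\|_F^2\le C^2$ at every regular $x$. Then
$$
\mathbb E\big[\|\mathsf M(x_\phi)\dot x_\phi\|^2\,\big|\,\mathcal G_k\big]\le C^2E_k .
$$

The mean squared length of the step is $\zeta_k^2+(d-1)h_k$, whereas the arc is charged only $4(\zeta_k^2+h_k)$. This resolves obstacle (ii). Chords are used only with narrow sketches, and only in a fraction $O(1/m)$ of the rounds on average.

**Lemma 6 (Tracking error).** Let $V=\lambda^2+\frac1K\sum_{k<K}\mathbb E\|v^k\|^2$. Then $V<\infty$, and
$$
\frac1K\sum_{k<K}\mathbb E\|e_k\|^2\le\eta\Big(\frac\varepsilon8+\frac V4\Big).
$$

### 4.3 Ascent and main theorem

**Lemma 7 (Ascent of the smoothed objective).** For every $k'\le K$,
$$
\mathbb E\Phi_{k'}-\Phi_0\ge\frac\beta2\sum_{k<k'}\mathbb E\Big[\|\nabla_k\|^2+\tfrac12\|v^k\|^2-\|e_k\|^2-\tfrac12\lambda^2\Big].
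$$

**Theorem 1 (Convergence of Per-FedSketch-PG).** Let Assumptions 1–2 hold, and let $\alpha>0$, $n\ge1$ and $d\ge1$ be arbitrary. With the parameters of Section 3.3, Algorithm 1 runs for $K=\lceil128\bar RL/\varepsilon\rceil$ rounds and has the following properties.

(i) The output is an $\varepsilon$-FOSP of $F$.

(ii) The expected number of trajectories sampled by each agent is at most an absolute constant times
$$
\frac{\ell^2Q}{\eta\,n}\Big(\frac{p\,C_1^2}{\varepsilon}+\frac{C_2^2}{p\,L^2}\Big).
$$

(iii) Each agent sends $Km$ integers and receives $Km$ integers. Each integer takes $O(\log(2+\frac1{\eta\varepsilon}))$ bits in expectation.

(iv) $\mathbb EF(\hat\theta)\ge F(\theta^0)-\bar R\,(6\eta+\sqrt d/m)$.

*Proof sketch.* The potential $\Phi_k$ lies in $[-\bar R,\bar R]$. Inserting Lemma 6 into Lemma 7 bounds the average of $\mathbb E\|\nabla_k\|^2$ by $\varepsilon/2$, and $V$ by $2\varepsilon$. Lemma 2(iv) then gives (i). The bound on $V$ controls the number of refills and the size of the messages. The full proof is in Appendix A.8.

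**Corollary 1 (Rates).** Take $p=Q^{-1/2}$. Both choices below produce an $\varepsilon$-FOSP in $O(\varepsilon^{-1})$ rounds, with $O\big(\varepsilon^{-3/2}\log^2(1/\varepsilon)/n\big)$ expected trajectories per agent.

(a) With $\eta=1$ and $m=\lceil4\min\{\sqrt d,Q\}\rceil$, the expected number of bits per agent is
$$
O\big(\min\{\sqrt d\,\varepsilon^{-1},\ \varepsilon^{-2}\}\log(1/\varepsilon)\big).
$$

(b) Fix $c\in(0,1]$. With $\eta=c/12$ and $m=\lceil4\sqrt d/c\rceil$, the expected number of bits per agent is $O(\sqrt d\,\varepsilon^{-1}\log(1/\varepsilon))$. In addition, $\mathbb EF(\hat\theta)\ge F(\theta^0)-c\bar R$.

**Remark 1 (Shared randomness).** The seed is needed only to shorten the messages. Without it, agents can send $v_i^k$ in full. The server then simulates steps 2–4 and returns $\theta^{k+1}$, $h_k$ and the restart flag. The round and trajectory bounds are unchanged, and messages have $d+O(1)$ real entries, as in [1].

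**Remark 2 (Derivatives of the policy).** The increment (5) contains a third-order directional derivative of the known function $\log\pi$. It exists almost surely under Assumption 2, but it is one order more than Per-FedAvg-PG computes. With $p=1$, increments are never used and Hessian–vector products suffice. The rounds and bits stay the same, and the trajectory count is $\tilde O(\varepsilon^{-2}/n)$. This version also improves all three costs of [1].

## 5 Communication lower bounds

A *protocol* exchanges bits over the $n$ links between the agents and the server. It may use any number of rounds, shared and private randomness, and unlimited computation. The policy class is public, and each agent may know its own MDP exactly.

We adopt the usual conventions. Information passes only through the transmitted bits. For each value of the random strings, the possible transcripts of a link form a prefix-free set. At the end, the server and all agents must know the initialization $\hat\theta$. The *cost* on an instance is the expected total number of bits divided by $n$.

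**Theorem 2 (Bit complexity).** There is an absolute constant $c_0>0$ such that the following holds. Fix $\alpha>0$, and let $\varepsilon$ be sufficiently small in terms of $\alpha$. Let $n\ge1$ and $d\ge\varepsilon^{-2}$. Consider the instances satisfying Assumptions 1–2 with $H=0$, $\gamma=0$, $R_{\max}=2$ and $(G,M,\Lambda)=(1,2,6)$.

(a) A protocol that returns an $\varepsilon$-FOSP on all such instances has worst-case cost at least $c_0\varepsilon^{-2}$.

(b) Suppose it also guarantees $\mathbb EF(\hat\theta)\ge F(\theta^0)-1/128$, where $\theta^0=0$. Then its worst-case cost is at least $c_0\sqrt d/\varepsilon$.

Parts (a) and (b) match the two parts of Corollary 1 up to one factor of $\log(1/\varepsilon)$.

Part (b) also explains a feature of Corollary 1(a). In very high dimension, the Gaussian perturbation may leave a narrow region of high value around $\theta^0$. Every protocol with dimension-free cost must accept such a loss on some instance.

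## 6 Conclusion

Under the assumptions of [1], a stationary point of the personalized objective can be found in $O(1/\varepsilon)$ rounds from $\tilde O(\varepsilon^{-3/2})$ trajectories in total, shared evenly among any number of agents. The same run needs only $\tilde O(\varepsilon^{-2})$ bits per agent in every dimension, and this exponent cannot be lowered. Appendix B describes what remains open.

## References

[1] A. Beikmohammadi, S. Khirirat, S. Magnússon. Personalized federated reinforcement learning via model-agnostic meta-learning: convergence of exact and Hessian-free meta-policy gradients. arXiv:2609.22833, 2026.

[2] C. Finn, P. Abbeel, S. Levine. Model-agnostic meta-learning for fast adaptation of deep networks. ICML, 2017.

[3] A. Fallah, A. Mokhtari, A. Ozdaglar. Personalized federated learning with theoretical guarantees: a model-agnostic meta-learning approach. NeurIPS, 2020.

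[4] A. Fallah, K. Georgiev, A. Mokhtari, A. Ozdaglar. On the convergence theory of debiased model-agnostic meta-reinforcement learning. NeurIPS, 2021.

[5] X. Wu, J. Sun, Z. Hu, J. Li, A. Zhang, H. Huang. Federated conditional stochastic optimization. NeurIPS, 2023.

[6] J. Zhang, L. Xiao. Multi-level composite stochastic optimization via nested variance reduction. arXiv:1908.11468, 2019.

[7] D. A. Tarzanagh, M. Li, P. Sharma, S. Oymak. Federated multi-sequence stochastic approximation with local hypergradient estimation. arXiv:2306.01648, 2023.

[8] J. Blanchet, P. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. Winter Simulation Conference, 2015.

[9] Y. Hu, X. Chen, N. He. On the bias-variance-cost tradeoff of stochastic optimization. NeurIPS, 2021.

[10] Z. Shen, A. Ribeiro, H. Hassani, H. Qian, C. Mi. Hessian aided policy gradient. ICML, 2019.

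[11] Z. Li, H. Bao, X. Zhang, P. Richtárik. PAGE: a simple and optimal probabilistic gradient estimator for nonconvex optimization. ICML, 2021.

[12] A. Owen, Y. Zhou. Safe and effective importance sampling. Journal of the American Statistical Association, 2000.

[13] G. Paczolay, M. Papini, A. M. Metelli, I. Harmati, M. Restelli. Sample complexity of variance-reduced policy gradient: weaker assumptions and lower bounds. arXiv:2610.03165, 2026.

[14] P. Yue, H. Zhao, C. Fang, D. He, L. Wang, Z. Lin, S.-C. Zhu. CORE: common random reconstruction for distributed optimization with provable low communication complexity. arXiv:2309.13307, 2023.

[15] Z. Li et al. Achieving dimension-free communication in federated learning via zeroth-order optimization. arXiv:2405.15861, 2024.

[16] Revisiting the dimension dependence of zeroth-order optimization under Hessian trace-norm conditions. arXiv:2612.06907, 2026.

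[17] AirSNPG: over-the-air sketched natural policy gradient for communication-efficient federated reinforcement learning. arXiv:2612.33338, 2026.

[18] J. Tsitsiklis, Z.-Q. Luo. Communication complexity of convex optimization. Journal of Complexity, 1987.

[19] D. Alistarh, J. H. Korhonen. Towards tight communication lower bounds for distributed optimisation. arXiv:2010.08222, 2020.

[20] H. Iwakiri, Y. Wang, S. Ito, A. Takeda. Single loop Gaussian homotopy method for non-convex optimization. NeurIPS, 2022.

[21] G. Pisier. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Mathematics 1206, 1986.

[22] L. Schuchman. Dither signals and their effect on quantization noise. IEEE Transactions on Communication Technology, 1964.

## Appendix A Proofs

### A.1 Proof of Lemma 1 (per-trajectory bounds)

*Step 1: bounds for a fixed trajectory.* These are as in [1, Lemma 1]. We have $|R_i^0|\le\bar R$ and $\sum_j|R_i^j|\le R_{\max}/(1-\gamma)^2$. Assumption 2 therefore gives
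$$
\|z_i\|\le\bar G,\qquad \|\nabla z_i\|_F\le(H+1)M,\qquad \|g_i\|\le G_J,\qquad \|\nabla g_i\|_F\le\bar M,
$$
and shows that $\nabla g_i$ is $\bar\Lambda$-Lipschitz. Hence $u_i=g_iz_i^\top+\nabla g_i$ has Frobenius norm at most $L_J$ and Lipschitz constant at most $\rho_u$.

*Step 2: differences.* Use primes for evaluation at $x'$. The trajectory has law $(q+q')/2$, so $\mathbb E\Delta_\varphi=\sum_\xi(q\varphi-q'\varphi')$. Also
$$
\Delta_\varphi=\varphi-\varphi'+\frac{q-q'}{q+q'}(\varphi+\varphi'),\qquad
\Big|\frac{q-q'}{q+q'}\Big|=\Big|\tanh\Big(\tfrac12\log\frac q{q'}\Big)\Big|\le\frac{\bar G}2\|x-x'\| .
$$
This gives the constants $\bar M+\bar GG_J=L_J$ and $\rho_u+\bar GL_J=\rho_J$. ∎

### A.2 Proof of Lemma 2 (regularity of the meta-objective)

(i) The bound on $F_i$ follows from that on $J_i$, and the chain rule gives $\nabla F_i=A_ib_i$. The factor $A_i$ has norm at most $\kappa$ and is $\alpha\rho_J$-Lipschitz. The factor $b_i$ has norm at most $G_J$ and is $\kappa L_J$-Lipschitz. Their product is thus $L$-Lipschitz. Averaging preserves both bounds.

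(ii) At a regular point $\nabla^2J_i$ is differentiable, and the third derivative of $J_i$ is a symmetric tensor by Young's theorem. Therefore
$$
\partial_w(A_ib_i)=A_iB_iA_iw+\alpha(\partial_w\nabla^2J_i)b_i=\big(A_iB_iA_i+\alpha\,\partial_{b_i}\nabla^2J_i\big)w .
$$
By Lemma 1, the two matrices have Frobenius norms at most $\kappa^2L_J$ and $\alpha\rho_JG_J$.

(iii) Since $\nabla F$ is Lipschitz, $\nabla^2U(t,\theta)=\mathbb E\nabla^2F(\theta+\sqrt tZ)$ for $t>0$. The heat equation gives $|\partial_tU|=\frac12|\operatorname{tr}\nabla^2U|\le\frac12\sqrt dL$, and $U$ is continuous at $t=0$. The other bound follows from $|U|\le\bar R$.

(iv) The Gaussian Poincaré inequality states that $\operatorname{Var}f(Z)\le\mathbb E\|\nabla f(Z)\|^2$ for Lipschitz $f$. Apply it to each coordinate of $\nabla F(\theta+\sqrt tZ)$. The variances sum to at most $t\,\mathbb E\|\nabla^2F(\theta+\sqrt tZ)\|_F^2\le tL^2$, and the mean is $\nabla U(t,\theta)$. ∎

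### A.3 Proof of Lemma 3 (estimator properties)

*Step 1: cost.* The inner batch has expected size $\sum_{l\le\ell}2^{-l}2^{l-1}=\ell/2$. At most four other trajectories are drawn.

*Step 2: second moments.* For $l\ge2$, the vector $\tilde\theta_l-\tilde\theta_{l-1}$ is $\alpha/2$ times the difference of two independent means of $2^{l-2}$ copies of $g_i$. For $l=1$ it is $\alpha g_i$. In both cases
$$
\mathbb E\|\tilde\theta_l-\tilde\theta_{l-1}\|^2\le2^{1-l}\alpha^2G_J^2 .
$$
By Lemma 1, the correction term of $\hat b$ has second moment at most
$$
\sum_{l\le\ell}2^{-l}\,4^l\,L_J^2\,2^{1-l}\alpha^2G_J^2=2\ell\,\alpha^2L_J^2G_J^2 .
$$
The same holds for $\hat B$ with $\rho_J$ in place of $L_J$. Minkowski's inequality gives
$$
(\mathbb E\|\hat b\|^2)^{1/2}\le\sqrt{2\ell}\,\kappa G_J,\qquad
(\mathbb E\|\hat B\|_F^2)^{1/2}\le\sqrt{2\ell}\,(L_J+\alpha\rho_JG_J). \tag{7}
$$

*Step 3: biases.* The levels telescope, so $\mathbb E\hat b=\mathbb E\nabla J_i(\tilde\theta_\ell)$ and $\mathbb E\hat B=\mathbb E\nabla^2J_i(\tilde\theta_\ell)$. Moreover, $\mathbb E\|\tilde\theta_\ell-\theta_i^+\|^2\le2^{1-\ell}\alpha^2G_J^2$. By Lemma 1, the biases $\|\mathbb E\hat b-b_i\|$ and $\|\mathbb E\hat B-B_i\|_F$ obey the bounds (7) with $\ell$ replaced by $2^{-\ell}$.

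*Step 4: the products.* The estimators (1) are linear in $(\hat b,\hat B)$. Their coefficients depend only on $(\xi_1,\xi_2)$, which is independent of $(\hat b,\hat B)$. By Lemma 1, their norms are at most
$$
\kappa\|\hat b\|\qquad\text{and}\qquad\kappa^2\|\hat B\|_F+\alpha\rho_J\|\hat b\|.
$$
At a regular point, $\partial_w\nabla^2J_i=\mathbb E[\langle z_i,w\rangle u_i+\partial_wu_i]$. Since $\xi_1$ and $\xi_2$ are independent, substituting $(b_i,B_i)$ for $(\hat b,\hat B)$ makes both estimators unbiased, by Lemma 2. Applying the two norm bounds to Steps 2 and 3 proves all four inequalities. ∎

### A.4 Proof of Lemma 4 (law of a step)

Condition on $\mathcal F_k$ and drop the index $k$.

*Step 1: quantization.* The law of a dithering error does not depend on the vector being sent. Hence $y=S^\top v+\nu$, where $\nu$ is independent of $S$, has mean zero, and satisfies $\|\nu\|^2\le m\lambda^2$.

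*Step 2: decomposition.* Put $c=S^\top w\sim N(0,I_m)$. Then $S=wc^\top+\Pi S$, and $\Pi S$ is independent of $(c,\nu)$. Let $\mathcal G_k$ be generated by $\mathcal F_k$, $c$ and $\nu$. The vector $y=\|v\|c+\nu$ is $\mathcal G_k$-measurable, and
$$
\delta=\zeta w+\frac\beta m\Pi Sy,\qquad \zeta=\frac\beta m\langle c,y\rangle .
$$
Given $\mathcal G_k$, the second summand is $N(0,h\Pi)$.

*Step 3: moments.* Using $\mathbb E\|c\|^2=m$ and $\mathbb E\|c\|^4=m(m+2)$,
$$
\mathbb E\zeta=\beta\|v\|,\qquad
\mathbb E\zeta^2\le\beta^2\Big(\frac{m+2}m\|v\|^2+\frac{\lambda^2}m\Big),\qquad
\mathbb Eh\le\frac{\beta^2}m(\|v\|^2+\lambda^2).
$$
The bound on $\mathbb ED$ follows because $m\ge4$. ∎

### A.5 Proof of Lemma 5 (curvature along the path)

*Step 1: the mean.* Condition on the history. For both paths in (4),
$$
x_0\sim N(\theta^k,t_kI),\qquad x_1\sim N(\theta^{k+1},t_{k+1}I),
$$
and every $x_\phi$ has a density. By Fubini's theorem, almost surely $x_\phi$ is regular for almost every $\phi$. The map $\phi\mapsto\nabla F_i(x_\phi)$ is Lipschitz, so
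$$
\nabla F_i(x_1)-\nabla F_i(x_0)=\int_0^1\nabla^2F_i(x_\phi)\dot x_\phi\,d\phi .
$$
Taking expectations proves the first claim.

*Step 2: the arc.* Now condition on $\mathcal G_k$, which determines whether there is a refill, and drop the index $k$ where possible. By Lemma 4 we may write $\delta=\zeta w+\sqrt h\,\Pi Z$. Fix $\phi$ and set
$$
\psi=\tfrac\pi2\phi,\qquad \omega=\langle w,W'\rangle,\qquad Y=\Pi(Z\sin\psi+W'\cos\psi),\qquad Y'=\Pi(Z\cos\psi-W'\sin\psi).
$$
Then
$$
x_\phi=\theta^k+\sqrt{t_{k+1}}W+(\zeta\sin\psi+\sqrt h\,\omega\cos\psi)\,w+\sqrt h\,Y,
$$
$$
\tfrac2\pi\,\dot x_\phi=(\zeta\cos\psi-\sqrt h\,\omega\sin\psi)\,w+\sqrt h\,Y'.
$$
By rotation invariance, $Y'\sim N(0,\Pi)$ is independent of $(Y,\omega,W)$. It is therefore independent of the pair $(\omega,\mathsf M)$, where $\mathsf M=\mathsf M(x_\phi)$.

Integrate over $Y'$ first. The cross term vanishes, and $\mathbb E_{Y'}\|\mathsf MY'\|^2=\|\mathsf M\Pi\|_F^2\le\|\mathsf M\|_F^2$. Next integrate over the fresh randomness of $\mathsf M$, and finally over $(Y,\omega,W)$. This gives
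$$
\mathbb E\|\mathsf M\dot x_\phi\|^2\le\frac{\pi^2}4C^2\big(\zeta^2\cos^2\psi+h\sin^2\psi+h\big).
$$
The average over $\phi$ is $\frac{\pi^2}8C^2(\zeta^2+3h)\le4C^2D_k$.

*Step 3: the chord.* Here $\dot x_\phi=\delta+(\sqrt T-\sqrt{t_k})W$. Since $(\sqrt T-\sqrt{t_k})^2\le T-t_k$,
$$
\mathbb E[\|\dot x_\phi\|^2\mid\mathcal G_k]\le\zeta^2+d(h+T-t_k)=E_k .
$$
Use $\|\mathsf M\dot x_\phi\|\le\|\mathsf M\|_F\|\dot x_\phi\|$ and integrate over the fresh randomness of $\mathsf M$ first. ∎

### A.6 Proof of Lemma 6 (tracking error)

Lemmas 3–5 and (2) show by induction on $k$ that all second moments below are finite.

*Step 1: totals.* Lemma 4 and (6) give
$$
\sum_{k<K}\mathbb E[4D_k+m\chi_k]\le9\beta^2KV. \tag{8}
$$
Every refill has $\chi_k\ge T$, so
$$
\mathbb E[\text{number of refills}]\le\frac{\beta^2KV}{mT}=\frac{KV}{32\,\varepsilon\min\{m,4Q\}}. \tag{9}
$$

*Step 2: a restart.* By (2) and Lemma 3, the conditional mean squared error after a restart is at most
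$$
\frac{C_1^2}{N_1}+2^{-\ell}C_1^2\le\frac{2C_1^2}{N_1}=\frac{\eta\varepsilon}{32}.
$$

*Step 3: an increment.* Call the restart in round $k+1$ *forced* if the sketch is wide and round $k$ ends in a refill. This event is $\mathcal G_k$-measurable. We work on its complement.

An increment gives $e_{k+1}=e_k+\mathsf b+\mathsf n$. Here $\mathsf b$ is determined by the history through round $k$, and $\mathsf n$ has mean zero given that history. By Lemma 5, $\mathsf b$ is the average over $i$ of the conditional means of $\mathsf R_i(x_\phi)\dot x_\phi$, where
$$
\mathsf R_i(x)=\mathbb E\widehat{\nabla^2F}_i(x)-\nabla^2F_i(x).
$$
To bound $\mathsf b$, apply Jensen's inequality and then Lemma 5 with $\mathsf M=\mathsf R_i$. To bound $\mathsf n$, apply (2) given the history and then Lemma 5 with $\mathsf M=\widehat{\nabla^2F}_i$. With Lemma 3, the results are
$$
\mathbb E[\|\mathsf b\|^2|\mathcal G_k]\le2^{-\ell}C_2^2E_k,\qquad
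\mathbb E[\|\mathsf n\|^2|\mathcal G_k]\le\frac{C_2^2E_k}N .
$$
An arc has $N=N_2$. A chord has $N=mN_2$ and is used only when $m<4Q$ and $d\le m^2$. In both cases, by (3),
$$
N\le4QN_2,\qquad \frac2p\,2^{-\ell}\le\frac1N,\qquad \frac{E_k}N\le\frac{4D_k+m\chi_k}{N_2}. \tag{10}
$$

*Step 4: the recursion.* Young's inequality with parameter $p/2$ gives
$$
(1-p)\|e_k+\mathsf b\|^2\le\Big(1-\frac p2\Big)\|e_k\|^2+\frac2p\|\mathsf b\|^2 .
$$
The restart coin is independent of the history. Steps 2 and 3 therefore yield
$$
\mathbb E\|e_{k+1}\|^2\le\Big(1-\frac p2\Big)\mathbb E\|e_k\|^2+\frac{\eta\varepsilon}{32}\big(p+\Pr[\text{forced restart in round }k+1]\big)+\frac{2C_2^2}{N_2}\mathbb E[4D_k+m\chi_k].
$$
Sum over $k\le K-2$, and use $\mathbb E\|e_0\|^2\le\eta\varepsilon/32$, (8) and (9). Forced restarts occur only when $m\ge4Q$, so
$$
\frac1K\sum_{k<K}\mathbb E\|e_k\|^2\le\frac{\eta\varepsilon}{16pK}\Big(1+pK+\frac{KV}{128Q\varepsilon}\Big)+\frac{36C_2^2\beta^2}{pN_2}V .
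$$
Since $pK\ge pQ\ge1$, the right side is at most
$$
\frac{\eta\varepsilon}8+\frac{\eta V}{2048}+\frac{3\eta V}{16}\le\eta\Big(\frac\varepsilon8+\frac V4\Big).\qquad∎
$$

### A.7 Proof of Lemma 7 (ascent of the smoothed objective)

*Step 1: absorbing the sketch noise.* Condition on $\mathcal G_k$, which fixes $t_{k+1}$. Add to $\theta^{k+1}$ an independent $N(0,h_k)$ multiple of $w_k$. By $L$-smoothness, this changes the expectation of $U(t_{k+1},\cdot)$ by at most $Lh_k/2$. By Lemma 4, the resulting point has law $N(\theta^k+\zeta_kw_k,h_kI)$. Gaussian variances add, and $t_{k+1}+h_k=t_k+\chi_k$. Hence
$$
\mathbb E[\Phi_{k+1}|\mathcal G_k]\ge U(t_k+\chi_k,\ \theta^k+\zeta_kw_k)-\tfrac L2h_k .
$$

*Step 2: the cost of a refill.* Lemma 2(iii) implies
$$
U(t_k+\chi_k,\cdot)\ge U(t_k,\cdot)-mL\chi_k .
$$
For a narrow sketch this holds because $\sqrt d\le m$. For a wide sketch, either $\chi_k=0$ or $2\bar R=mLT\le mL\chi_k$.

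*Step 3: summation.* Smoothness along $w_k$ now gives
$$
\mathbb E[\Phi_{k+1}|\mathcal G_k]\ge\Phi_k+\langle\nabla_k,\zeta_kw_k\rangle-\tfrac L2D_k-mL\chi_k .
$$
Sum over $k<k'$, and use (6) to replace $\chi_k$ by $h_k$. By Lemma 4,
$$
\mathbb E\langle\nabla_k,\zeta_kw_k\rangle=\beta\,\mathbb E\langle\nabla_k,v^k\rangle=\frac\beta2\,\mathbb E\big[\|\nabla_k\|^2+\|v^k\|^2-\|e_k\|^2\big],
$$
$$
\mathbb E\big[\tfrac L2D_k+mLh_k\big]\le2L\beta^2\big(\mathbb E\|v^k\|^2+\lambda^2\big)=\frac\beta4\big(\mathbb E\|v^k\|^2+\lambda^2\big).
$$
Subtracting the second line from the first proves the lemma. ∎

### A.8 Proof of Theorem 1 and Corollary 1 (convergence and rates)

*Step 1: stationarity.* Let $\mathcal N=\frac1K\sum_{k<K}\mathbb E\|\nabla_k\|^2$. Apply Lemma 7 with $k'=K$, the bound $|\Phi_k|\le\bar R$, and Lemma 6:
$$
\mathcal N+\frac V2\le\frac{4\bar R}{\beta K}+\lambda^2+\eta\Big(\frac\varepsilon8+\frac V4\Big)\le\frac\varepsilon4+\frac\varepsilon8+\frac\varepsilon8+\frac V4 .
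$$
Thus $\mathcal N\le\varepsilon/2$ and $V\le2\varepsilon$. By Lemma 2(iv),
$$
\mathbb E\|\nabla F(\hat\theta)\|^2\le\mathcal N+TL^2\le\varepsilon .
$$

*Step 2: trajectories.* By (9) and $V\le2\varepsilon$, the expected number of restarts is at most $1+pK+K/(64Q)\le3pK$. The expected number of chord increments is at most $K/(16m)$. So each agent makes at most
$$
\frac\ell n\big(3pKN_1+2KN_2\big)
$$
calls in expectation. The cost of a call depends only on its own level and has mean at most $\ell/2+4$. Substituting (3) proves (ii).

*Step 3: bits.* Set $E_k=0$ when the following restart is forced. By (10) and (8),
$$
\sum_{k<K}\mathbb EE_k\le36Q\beta^2KV\le\frac{9K\bar R}{8L}.
$$
The norm of $v_i^k$ is at most the sum of the norms of all the averages that agent $i$ has computed. Lemmas 3 and 5 and the Cauchy–Schwarz inequality give
$$
\mathbb E\|v_i^k\|\le K\sqrt\ell\,C_1+\sqrt\ell\,C_2\sum_{j<K}\mathbb E\sqrt{E_j}\le K\sqrt\ell\,\big(C_1+2C_2\sqrt{\bar R/L}\big).
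$$
Each coordinate of $S_k^\top v_i^k$ has expected absolute value at most $\mathbb E\|v_i^k\|$. Hence every integer sent, in either direction, has expected absolute value at most $3+\max_i\mathbb E\|v_i^k\|/\lambda$. This is bounded by a polynomial in $1/(\eta\varepsilon)$ that does not involve $n$ or $d$. Concavity of the logarithm proves (iii).

*Step 4: value.* We have $\mathbb EF(\hat\theta)=\frac1K\sum_{k<K}\mathbb E\Phi_k$. Lemma 6 and $V\le2\varepsilon$ bound the average of $\mathbb E\|e_k\|^2$ by $5\eta\varepsilon/8$. Lemma 7 and $K\le129Q$ then give, for every $k\le K$,
$$
\mathbb E\Phi_k\ge\Phi_0-\frac{\beta K}2\cdot\frac{11}{16}\eta\varepsilon\ge\Phi_0-6\eta\bar R .
$$
By Lemma 2(iii), $\Phi_0\ge F(\theta^0)-\frac12\sqrt dLT\ge F(\theta^0)-\bar R\sqrt d/m$. This proves (iv).

*Step 5: rates.* For constant $\eta$ we have $\ell=O(\log(1/\varepsilon))$. With $p=Q^{-1/2}$, both terms in (ii) are $O(\ell^2\varepsilon^{-3/2}/n)$. The remaining claims of Corollary 1 follow by substituting $m$ and $\eta$ into (iii) and (iv). ∎

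### A.9 Proof of Theorem 2 (bit complexity)

*Step 1: from functions to MDPs.* Call a finite family $(f_\sigma)$ of smooth functions on $\mathbb R^d$ *admissible* if $|f_\sigma|$, $\|\nabla f_\sigma\|$, $\|\nabla^2f_\sigma\|_F$ and the Frobenius Lipschitz constant of $\nabla^2f_\sigma$ are all at most $1$.

Take the indices $\sigma$ as states, take two actions $\pm$, and let
$$
\pi(\pm|\sigma;\theta)=\frac{2\pm f_\sigma(\theta)}4 .
$$
We have $2\pm f_\sigma\ge1$ and
$$
\nabla\log\pi=\frac{\pm\nabla f_\sigma}{2\pm f_\sigma},\qquad
\nabla^2\log\pi=\frac{\pm\nabla^2f_\sigma}{2\pm f_\sigma}-\frac{\nabla f_\sigma\nabla f_\sigma^\top}{(2\pm f_\sigma)^2}.
$$
The two Hessian terms have Frobenius norms at most $1$, and Lipschitz constants at most $2$ and $4$. So Assumption 2 holds with $(G,M,\Lambda)=(1,2,6)$.

Draw $\sigma$ uniformly. Let $\lceil n/2\rceil$ agents start in state $\sigma$ and receive reward $\pm2$ for action $\pm$. Their return is $f_\sigma$. The other agents start in a fixed state and have zero reward. Then $F=\vartheta F_\sigma$, where $\vartheta\in[\frac12,1]$ and $F_\sigma(\theta)=f_\sigma(\theta+\alpha\nabla f_\sigma(\theta))$. An $\varepsilon$-FOSP therefore satisfies
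$$
\mathbb E\|\nabla F_\sigma(\hat\theta)\|^2\le4\varepsilon. \tag{11}
$$

*Step 2: from information to bits.* Let $\mathcal R$ collect all the random strings. It is independent of $\sigma$. An agent with zero reward computes $\hat\theta$ from $\mathcal R$ and the transcript $\mathcal T$ of its own link. Data processing and Kraft's inequality give, in bits,
$$
I(\sigma;\hat\theta)\le I(\sigma;\mathcal T\mid\mathcal R)\le\mathbb E|\mathcal T| .
$$
For $n\ge2$ there are at least $n/3$ such agents. For $n=1$ the same argument applies to the server. Hence the cost, averaged over $\sigma$, is at least $I(\sigma;\hat\theta)/3$.

*Step 3: part (a).* Let $d_0=\lfloor(64\varepsilon)^{-2}\rfloor\le d$ and $\omega=d_0^{1/4}$. Take $\varepsilon$ small enough that $d_0\ge\max\{1,64\alpha^2\}$. For $\sigma\in\{0,1\}^{d_0}$ put
$$
f_\sigma(\theta)=\frac1{d_0}\sum_{j\le d_0}\sin\big(\omega\theta_j+\tfrac\pi2\sigma_j\big).
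$$
The four quantities in Step 1 are at most $1$, $\omega/\sqrt{d_0}$, $\omega^2/\sqrt{d_0}$ and $\omega^3/d_0$. The family is therefore admissible.

For $j\le d_0$,
$$
\partial_jF_\sigma=(1+\alpha\partial_j^2f_\sigma)\,\frac\omega{d_0}\cos\big(\omega\theta_j+\tfrac\pi2\sigma_j+\alpha\omega\,\partial_jf_\sigma\big).
$$
Both $|\alpha\partial_j^2f_\sigma|$ and $|\alpha\omega\,\partial_jf_\sigma|$ are at most $\alpha/\sqrt{d_0}\le1/8$.

Let $\hat\sigma_j\in\{0,1\}$ minimize $|\cos(\omega\hat\theta_j+\frac\pi2\hat\sigma_j)|$. The squares of the two candidate values sum to $1$. So $\hat\sigma_j\ne\sigma_j$ implies
$$
|\partial_jF_\sigma(\hat\theta)|\ge\frac78\Big(\frac1{\sqrt2}-\frac18\Big)\frac\omega{d_0}\ge\frac\omega{2d_0}.
$$
By (11), the expected number of wrong coordinates is at most $16\varepsilon d_0^{3/2}\le d_0/4$. Fano's inequality for each coordinate, together with concavity of the binary entropy $\mathsf h_2$, gives
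$$
I(\sigma;\hat\theta)\ge d_0\big(1-\mathsf h_2(1/4)\big)\ge d_0/6 .
$$
With Step 2, this proves (a).

*Step 4: the family for part (b).* Let $\omega=512\sqrt\varepsilon$. Take $\varepsilon$ small enough that $\omega\le1$ and $\alpha\omega^2\le1/2$. Write $\Psi(x)=e^{-\|x\|^2/2}$. For $\sigma\in\{-1,1\}^d$ put
$$
f_\sigma(\theta)=\frac14\Psi\Big(\frac\theta{d^{1/4}}\Big)+\frac1{32}\sin\Big(\frac{\omega\langle\sigma,\theta\rangle}{\sqrt d}\Big).
$$
From $\nabla\Psi=-x\Psi$ and $\nabla^2\Psi=(xx^\top-I)\Psi$ we get $\|\nabla\Psi\|\le1$, $\|\nabla^2\Psi\|\le1$ and $\|\nabla^2\Psi\|_F\le2\sqrt d$. For a unit vector $w$,
$$
\|\partial_w\nabla^2\Psi\|_F\le\big(2\|x\|+\|x\|^3+\sqrt d\,\|x\|\big)\Psi\le3\sqrt d .
$$
Hence the family is admissible.

Since $d\ge\varepsilon^{-2}$, the first summand of $f_\sigma$ has gradient norm at most $\omega/256$. Likewise $\|\nabla f_\sigma\|\le\omega/16$ and $\|\nabla^2f_\sigma\|\le\omega^2/16$ everywhere. The mean value inequality and the formula for the meta-gradient then give
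$$
|F_\sigma-f_\sigma|\le\alpha\Big(\frac\omega{16}\Big)^2\le\frac1{512},\qquad
\|\nabla F_\sigma-\nabla f_\sigma\|\le2\alpha\cdot\frac{\omega^2}{16}\cdot\frac\omega{16}\le\frac\omega{256}. \tag{12}
$$

*Step 5: stationarity forces correlation with $\sigma$.* Suppose $|\langle\sigma,\theta\rangle|\le\sqrt d/\omega$. Then the second summand of $f_\sigma$ has gradient norm at least $\omega/64$. By (12), $\|\nabla F_\sigma(\theta)\|\ge\omega/128=4\sqrt\varepsilon$. Markov's inequality and (11) give
$$
\Pr\big[\,|\langle\sigma,\hat\theta\rangle|>\sqrt d/\omega\,\big]\ge\tfrac34 .
$$

*Step 6: the value guarantee forces a small norm.* The hypothesis of (b) implies $\mathbb EF_\sigma(\hat\theta)\ge\mathbb EF_\sigma(0)-1/64$. By (12),
$$
\frac14\,\mathbb E\Psi(\hat\theta/d^{1/4})+\frac1{32}+\frac1{512}\ge\frac14-\frac1{512}-\frac1{64}.
$$
Thus $\mathbb E\Psi(\hat\theta/d^{1/4})\ge3/4$, and
$$
\Pr\big[\|\hat\theta\|>2d^{1/4}\big]\le\frac{1/4}{1-e^{-2}}<\frac12 .
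$$

*Step 7: the information bound.* Let $\hat w=\hat\theta/\|\hat\theta\|$, with a fixed unit vector used when $\hat\theta=0$. By Steps 5 and 6, $\langle\sigma,\hat w\rangle^2\ge\sqrt d/(4\omega^2)$ with probability at least $1/4$.

For a fixed unit vector $w$, the variable $\langle\sigma,w\rangle$ is $1$-sub-Gaussian, so $\mathbb E\exp(\langle\sigma,w\rangle^2/4)\le\sqrt2$. The Donsker–Varadhan inequality states that $\mathrm{KL}(\mu\|\mu')\ge\mathbb E_\mu\varphi-\log\mathbb E_{\mu'}e^\varphi$ for bounded $\varphi$. Apply it with $\mu$ the joint law of $(\sigma,\hat w)$ and $\mu'$ the product of its marginals. In nats,
$$
I(\sigma;\hat\theta)\ge\frac14\,\mathbb E\langle\sigma,\hat w\rangle^2-\frac{\log2}2\ge\frac{\sqrt d}{64\,\omega^2}-\frac{\log2}2 .
$$
For small $\varepsilon$, this is at least an absolute constant times $\sqrt d/\varepsilon$. With Step 2, this proves (b). ∎

## Appendix B Limitations and future work

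*(a) What is proved optimal.* The lower bounds concern bits and require $d\ge\varepsilon^{-2}$. We do not know whether $\sqrt d/\varepsilon$ is optimal in lower dimension. We prove no lower bound on rounds or trajectories. The trajectory exponent agrees with the single-agent rate of [13], whose matching lower bound holds in an oracle model.

*(b) Worst-case instances.* Theorem 2 uses exponentially many states and purpose-built policy classes. Small state spaces or special policy classes may allow fewer bits.

*(c) Form of the guarantee.* The trajectory and bit counts hold in expectation. The constants involve the return bound $\bar R$, whereas [1] can use the initial gap $F^\star-F(\theta^0)\le2\bar R$. As in [1], the conclusion is first-order stationarity, and all agents communicate in every round.

*(d) Computation.* Sketching costs each agent $O(dm)$ arithmetic operations per round. The fastest rate uses the extra derivative described in Remark 2. We have not run experiments.
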